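# When does a self-tuned kernel need the data to have a dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a manifold, the $k$-nearest neighbor self-tuned Gaussian kernel recovers the weighted Laplacian $\Delta_p=\Delta+\frac{\nabla p}{p}\cdot\nabla$ without being told the intrinsic dimension. We determine when this remains true for data that need not have a dimension. The data are a manifold signal together with independent noise, which may be fractal or infinite-dimensional. For all homogeneous noise we give a necessary and sufficient condition. For finite-dimensional noise, it says that the mass of small balls must be asymptotically a power of the radius. For spherical noise with amplitudes $a_j\propto\exp(-b(\log j)^\gamma)$, the limit is $\Delta+(2-\theta)\frac{\nabla p}{p}\cdot\nabla$, where $\theta=1$ if $\gamma>2$, $\theta=e^{-1/(4b)}$ if $\gamma=2$, and $\theta=0$ if $\gamma<2$. Gaussian noise with a power-law spectrum also gives $\theta=0$, so however weak it is, it cancels the effect of self-tuning. A smoothed choice of bandwidth restores $\Delta_p$ for all homogeneous noise.

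## 1 Introduction

Diffusion maps [7] represent data by the eigenvectors of a graph Laplacian. What these eigenvectors mean depends on the differential operator that the matrix approximates. For a sampling density $p$ on a manifold, the relevant operators are

$$\mathcal L_\theta=\Delta+(2-\theta)\frac{\nabla p}{p}\cdot\nabla .$$

A fixed bandwidth with no density correction gives $\mathcal L_0$. The operator $\mathcal L_1=\Delta_p$ generates the diffusion whose stationary law is the data distribution itself.

Berry and Harlim [2] obtain $\Delta_p$ from a variable bandwidth, with an algorithm that takes the intrinsic dimension $d$ as an input. To remove that input, Dheeraj, Hwang, Lian and Saldutti [10] proposed the kernel

$$K_\sigma(x,y)=\frac{\exp\big(-\|x-y\|^2/\sigma(x)\sigma(y)\big)}{\sigma(x)\sigma(y)},\tag{1}$$

where $\sigma$ is the distance to the $k$th nearest neighbor. It is a normalized form of the kernel of Zelnik-Manor and Perona [21], whose limit was found in [19]. Cheng and Wu [6] proved convergence to $\Delta_p$ for kernels of this form, and Cheng, Tan and Wu [5] improved the rate.

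These proofs assume that the data lie exactly on a manifold. Thus the dimension is unknown, but it exists. For fractal data, or curves with infinitely many principal components, the apparent dimension changes with the scale. The kernel (1) can still be computed on such data, and we ask what it converges to.

Earlier work on noise treats it as a perturbation of the clean graph [1], or lets the ambient dimension grow so that distances concentrate [12, 13]. Divol [11] goes beyond manifolds, and bounds the sampling error at a fixed bandwidth under coarse doubling and Poincaré conditions. Here the distribution is fixed and the bandwidth tends to zero, so the graph resolves finer and finer details of the noise. We find that the limiting operator itself can change, and we determine when it does.

The mechanism can be described informally. If neighbor balls see dimension $d_1$, then $\sigma\propto p^{-1/d_1}$. If the Gaussian sees dimension $d_2$, its mass is proportional to $\sigma^{d_2}$. The density is therefore corrected with exponent $\theta=d_2/d_1$. In high dimension, most of the Gaussian's mass lies far outside the neighbor ball, and the two dimensions need not agree.

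Section 2 gives the general criterion and solves it in finite and infinite dimension. Section 3 gives a corrected algorithm and an example on the circle. Section 4 treats Gaussian noise. The longer proofs are in the appendices.

## 2 Convergence analysis

Let $\mathcal M$ be a smooth, compact, connected submanifold of Euclidean space, without boundary and of dimension $d\ge1$. Let $p$ be a smooth positive density on $\mathcal M$, and let $\nu$ be a probability measure on a separable Hilbert space $H$. We observe independent points

$$x_i=(u_i,z_i)\sim\mu=p\,du\otimes\nu,\qquad \|x_i-x_j\|^2=\|u_i-u_j\|^2+\|z_i-z_j\|^2,$$

for $1\le i\le n$. The algorithm sees only the distances. Let $\sigma_i$ be the distance from $x_i$ to its $k$th nearest neighbor, where $k=k_n$. Put

$$W_{ij}=K_\sigma(x_i,x_j),\qquad M_i=\sigma_i^2\sum_jW_{ij},\qquad (L_nf)_i=\frac4{M_i}\sum_jW_{ij}(f_i-f_j).$$

Apart from the factor 4, this is the matrix $\Sigma^{-2}(I-D^{-1}W)$ of [10]. It is self-adjoint for the inner product $\langle f,g\rangle_n=\sum M_if_ig_i/\sum M_i$. A function $g$ on $\mathcal M$ is identified with the vector $g_i=g(u_i)$.

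**Definition 2.1.** The matrices $L_n$ *recover* $\mathcal L_\theta$ if, for every continuous $g$ on $\mathcal M$ and every $T>0$,

$$\|e^{-TL_n}g-e^{T\mathcal L_\theta}g\|_n\to0\quad\text{in probability.}$$

### 2.1 Main theorem

Call $\nu$ *homogeneous* if the mass $F(r)$ of a closed ball of radius $r$ is the same for all centers in the support of $\nu$. Examples are a point mass, and the uniform measures on spheres, finite or infinite products of spheres, and any orbit of a compact group of isometries.

Let $c_d$ be the volume of the unit $d$-ball. Define

$$V(r)=c_d\int(r^2-y^2)_+^{d/2}\,dF(y),\qquad \hat V(r)=(\pi r^2)^{d/2}\int e^{-y^2/r^2}dF(y).$$

These are the masses of a ball and of a Gaussian for the product of Lebesgue measure on $\mathbb R^d$ with $\nu$. Both are increasing homeomorphisms of $(0,\infty)$, and both $V(r)/r^d$ and $\hat V(r)/r^d$ are nondecreasing. The limit of $L_n$ is governed by

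$$\Phi=\hat V\circ V^{-1}.$$

Write $\kappa=k/n$ and $r_n=V^{-1}(\kappa)$. The sequence $k_n$ is *admissible* if

$$\kappa\to0,\qquad \frac{k}{\log n}\to\infty,\qquad \frac{n\,\Phi(\kappa)\,r_n^4}{\log n}\to\infty .$$

Since $\Phi(s)\ge s/e$ and $V(r)\le c_dr^d$, every sequence with $n^{4/(d+4)}\log n\ll k\ll n$ is admissible. We call $K_\sigma$ *consistent for $\nu$* if $L_n$ recovers $\Delta_p$ for every $p$ and every admissible sequence.

**Theorem 1.** *Let $\nu$ be homogeneous.*

*(a) Suppose $k_n$ is admissible and $\Phi(t\kappa)/\Phi(\kappa)\to t^\theta$ for every $t>0$. Then $L_n$ recovers $\mathcal L_\theta$.*

*(b) The kernel $K_\sigma$ is consistent for $\nu$ if and only if*

$$\lim_{s\to0}\frac{\Phi(ts)}{\Phi(s)}=t\quad\text{for every }t>0.\tag{2}$$

*If (2) fails, then for each admissible sequence with $k_{n+1}/k_n\to1$ there is a $p$ for which $L_n$ does not recover $\Delta_p$.*

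*Proof.* Appendix A proves (a), which gives the sufficiency of (2). Appendix B proves the rest. ∎

Without noise, $\Phi(s)=\Gamma(1+d/2)\,s$. The dimension enters only through a constant, which explains why the algorithm does not need it.

### 2.2 Noise of finite dimension

We take finite dimension to mean the doubling condition $F(2r)\le CF(r)$. The apparent dimension of the noise at scale $r$ is $\delta(r)=\log_2\big(F(2r)/F(r)\big)$.

**Theorem 2.** *Let $\nu$ be homogeneous and doubling. Then $K_\sigma$ is consistent for $\nu$ if and only if*

$$\lim_{r\to0}\Big(\frac{F(tr)}{F(r)}-t^{\delta(r)}\Big)=0\quad\text{for every }t>0.\tag{3}$$

So the dimension may be fractional and may drift slowly with the scale, but it has to exist at small scales.

The proof follows the pattern of the ratio Mercerian theorems of Drasin and Shea [3, Chapter 5]. We use Deny's theorem [8]. Let $m$ be a positive measure on $\mathbb R$ with full support. Then every continuous $w\ge0$ satisfying $w(x)=\int w(x+y)\,dm(y)$ is a nonnegative combination of the at most two exponentials $e^{\alpha x}$ with $\int e^{\alpha y}dm(y)=1$.

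*Proof.* Let $r_m\to0$. By Helly's theorem we can pass to a subsequence along which $F(tr_m)/F(r_m)\to f(t)$ for every $t>0$. The limit is positive and nondecreasing, and $f(1)=1$. Condition (3) says exactly that every such limit is a power.

Integration by parts gives

$$V(r)=d\,c_dr^d\int_0^1(1-y^2)^{d/2-1}yF(ry)\,dy,$$

$$\hat V(r)=\pi^{d/2}r^d\int_0^\infty2ye^{-y^2}F(ry)\,dy=\int_0^\infty2ye^{-y^2}V(ry)\,dy.$$

Doubling bounds $F(tr_m)/F(r_m)$ by a fixed polynomial in $t$. By dominated convergence, $V(tr_m)$ and $\hat V(tr_m)$, divided by $r_m^dF(r_m)$, converge to functions $v(t)$ and $\hat v(t)$. These satisfy the same identities with $f$ in place of $F$, and they are increasing homeomorphisms of $(0,\infty)$. With $s_m=V(r_m)$, monotonicity gives

$$\frac{\Phi\big(s_m\,v(t)/v(1)\big)}{\Phi(s_m)}\to\frac{\hat v(t)}{\hat v(1)}.$$

Hence (2) holds if and only if $\hat v$ is a constant multiple of $v$ for every limit. This is true when $f$ is a power.

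Conversely, suppose $\hat v=cv$. Deny's theorem, in the variable $\log t$, shows that $v$ is a nonnegative combination of powers $t^\alpha$ with $\Gamma(1+\alpha/2)=c$. Since $v(t)=O(t^d)$ at zero, only exponents $\alpha\ge d\ge1$ occur. The function $\Gamma$ is strictly increasing on $[3/2,\infty)$, so $v$ and $\hat v$ are multiples of a single power $t^\alpha$. Uniqueness of the Laplace transform and monotonicity of $f$ now give $f(t)=t^{\alpha-d}$. ∎

For example, let $z=(\pm a3^{-j})_{j\ge1}$ with independent fair signs. This noise is uniform on a Cantor set. At $r=2.2\,a3^{-j}$ with $j\ge2$, we have $F(2r)=F(r)$ and $F(3r)=2F(r)$. So (3) fails for every $a>0$.

### 2.3 Noise of infinite dimension

Let $a_1\ge a_2\ge\dots>0$ with $\sum a_j^2<\infty$. *Spherical noise* is $z=(a_j\xi_j)_{j\ge1}$, where the $\xi_j$ are independent uniform unit vectors in $\mathbb R^3$. It is homogeneous. Define

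$$G(\beta)=1-\frac{\beta}{e^\beta-1},\qquad N(\tau)=\sum_jG(4a_j^2/\tau^2),\qquad \vartheta(\tau)=\frac{N\big(\tau\sqrt{N(\tau)}\big)}{N(\tau)}.$$

The function $G$ increases from 0 to 1, and $G(\beta)\le\beta/2$. Thus $N(\tau)$ is a smoothed count of the amplitudes above $\tau$, and $0<\vartheta(\tau)\le1$ for small $\tau$. The proof below shows that $\tau_n^2N(\tau_n)=r_n^2$ defines $\tau_n$ uniquely for large $n$.

**Theorem 3.** *Let $\nu$ be spherical noise.*

*(a) If $k_n$ is admissible and $\vartheta(\tau_n)\to\theta$, then $L_n$ recovers $\mathcal L_\theta$.*

*(b) In that case, let $\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $-\mathcal L_\theta$. There is $c_0=c_0(\mathcal M,p)>0$ such that, whenever $\lambda_l<c_0/a_1^2$, the $l$th eigenvalue of $L_n$ tends to $\lambda_l$ in probability. The $\|\cdot\|_n$-distance from its unit eigenvector to the $\lambda_l$-eigenspace tends to zero in probability.*

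*(c) The kernel $K_\sigma$ is consistent for $\nu$ if and only if*

$$\text{for every }\lambda>1,\qquad a_{\lceil\lambda j\rceil}\le a_j/j\quad\text{for all large }j.\tag{4}$$

*(d) Let $a_j=a\exp(-b(\log j)^\gamma)$ with $a,b>0$ and $\gamma\ge1$, where $b>1/2$ if $\gamma=1$. For every sequence $\log n\ll k\ll n$, the conclusions of (a) and (b) hold with*

$$\theta=\begin{cases}0,&1\le\gamma<2,\\ e^{-1/(4b)},&\gamma=2,\\ 1,&\gamma>2.\end{cases}$$

*Proof.* Part (b) is proved in Appendix C.

*(a)* We use exponential tilting, as is standard for small deviations of random series [16]. By Archimedes' theorem, $Q=\|z-z'\|^2$ is a sum of independent variables, uniform on $[0,4a_j^2]$. Tilt its law by $e^{-Q/\tau^2}$. Then $Q/\tau^2$ becomes a sum of independent truncated exponential variables. It has a log-concave density $f_\tau$ and mean $N(\tau)$, and its variance tends to infinity as $\tau\to0$.

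The tilted mean of $Q$ is $r^2:=\tau^2N(\tau)$. It is continuous and strictly increasing in $\tau$, and it tends to zero with $\tau$ by dominated convergence.

There are absolute constants such that every log-concave density $f$ with mean 0 and variance 1 satisfies $f\le Cf(0)$, and $|\log(f(y)/f(0))|\le C|y|$ for $|y|\le c$ [17, Section 5]. Hence $f_\tau(N+y)/f_\tau(N)$ is bounded and tends to 1 for each $y$, where $N=N(\tau)$. For fixed $w\in\mathbb R$,

$$V\big(\sqrt{r^2+w\tau^2}\big)=c_d\tau^d\,\mathbb E[e^{-Q/\tau^2}]\int_0^\infty y^{d/2}e^{N+w-y}f_\tau(N+w-y)\,dy.$$

Dominated convergence gives

$$V\big(\sqrt{r^2+w\tau^2}\big)/V(r)\to e^w.$$

For the Gaussian mass, differentiation gives

$$\frac{d\log\hat V(\varrho)}{d\log\varrho^2}=\frac d2+N(\varrho).\tag{5}$$

Between $\varrho^2=r^2$ and $\varrho^2=r^2+w\tau^2$, the variable $\log\varrho^2$ changes by $(w+o(1))/N(\tau)$. On this range $N(\varrho)\sim N(r)$, because $N$ decreases while $\varrho^2N(\varrho)$ increases. Therefore

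$$\hat V\big(\sqrt{r^2+w\tau^2}\big)/\hat V(r)=e^{w\vartheta(\tau)+o(1)}.$$

By monotonicity,

$$\Phi(tV(r))/\Phi(V(r))-t^{\vartheta(\tau)}\to0\quad\text{for every }t>0.\tag{6}$$

Theorem 1(a) now applies.

*(c)* By (6) and Theorem 1(b), consistency is equivalent to $\vartheta(\tau)\to1$. Let $N_0(\tau)=\#\{j:a_j\ge\tau\}$.

Assume (4), fix $\lambda>1$, and put $J=N_0(\tau)$. Define $j_0=J+1$ and $j_{m+1}=\lceil\lambda j_m\rceil$. For small $\tau$ we have $a_{j_m}\le\tau J^{-m}$, so

$$\sum_{j\ge j_1}\frac{a_j^2}{\tau^2}\le\sum_{m\ge1}(2\lambda)^{m+1}(J+1)J^{-2m}\to0 .$$

Thus $N(\tau)\le\lambda J+O(1)$. For $j=\lfloor J/\lambda\rfloor$, condition (4) gives $a_j\ge j\tau\gg\tau\sqrt{N(\tau)}$. Hence $N(r)\ge(1-o(1))J/\lambda$. So $\liminf\vartheta\ge\lambda^{-2}$ for every $\lambda>1$.

Conversely, assume $\vartheta\to1$. Iterating $\tau\mapsto\tau\sqrt{N(\tau)}$ three times and using monotonicity gives

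$$N(\tau')\sim N(\tau)\quad\text{and}\quad\tau'\to0,\qquad\text{uniformly for }\tau\le\tau'\le\tau N(\tau).\tag{7}$$

In particular $N$ is slowly varying. Since $G(\beta)\le C(G(\beta)-G(\beta/4))$ for $\beta\le4$, we have

$$N(\tau)\le N_0(\tau)+C\big(N(\tau)-N(2\tau)\big).$$

Also $G(4A^2)N_0(\tau)\le N(\tau/A)$ for every $A$. It follows that $N_0\sim N$.

Now take $l=\lceil\lambda j\rceil$ and $\tau=a_l$. From $N_0(2\tau)<l\le N_0(\tau)$ we get $N(\tau)\sim l$. By (7), $N_0(j\tau)\sim l$. So $N_0(j\tau)\ge j$ for large $j$, which is (4).

*(d)* If $\gamma=1$, then $N(\tau)\asymp\tau^{-1/b}$ and $\vartheta\to0$.

If $\gamma>1$, put $\ell=(b^{-1}\log(a/\tau))^{1/\gamma}$, so that $N_0(\tau)=\lfloor e^\ell\rfloor$. The ratio $N_0(y\tau)/N_0(\tau)$ tends to 1 and is at most $C\max(1,1/y)$. Dominated convergence gives

$$N(\tau)=\int_0^\infty N_0(\tau\sqrt\beta/2)\,G'(\beta)\,d\beta\sim e^\ell .$$

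Consequently

$$\log\vartheta(\tau)=\Big(\ell^\gamma-\frac{\ell}{2b}+o(1)\Big)^{1/\gamma}-\ell+o(1)=-(1+o(1))\frac{\ell^{2-\gamma}}{2b\gamma}+o(1).$$

This gives the three values of $\theta$.

It remains to check admissibility. With $\varrho^2=r^2/N(r)$, Markov's inequality and (5) give

$$V(r)\le e^{N(r)}\hat V(\varrho)\le\big(e/N(r)\big)^{N(r)}\hat V(r).$$

Here $N(r)\gg\log(1/r)$, so $V(r)\le r^4\hat V(r)$ for small $r$. Thus $n\Phi(\kappa)r_n^4\ge k$. ∎

## 3 A corrected algorithm and an example

### 3.1 Algorithm

The failures above arise because the bandwidth is calibrated with a ball and then used in a Gaussian. They disappear if it is calibrated with the Gaussian. Calibration by a smooth neighbor count is already used in UMAP [18].

1. For each $i$, find the unique $\sigma_i$ with $\sum_{j\ne i}\exp(-\|x_i-x_j\|^2/\sigma_i^2)=k$.
2. Form $W$ and $L_n$ as in Section 2, using these bandwidths.
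3. Compute the eigenvectors of $L_n$ with the smallest eigenvalues.

The only parameter is still $k$.

**Proposition 4.** *Let $\nu$ be any homogeneous noise, and let $n^{4/(d+4)}\log n\ll k\ll n$. Then these matrices recover $\Delta_p$ for every $p$. For spherical noise, the conclusion of Theorem 3(b) holds with $\theta=1$.*

*Proof.* See Section A.4 and Appendix C. ∎

### 3.2 The circle

On the unit circle, take $p\propto1+\varepsilon\cos2u$. First-order perturbation of the eigenfunctions $\cos u$ and $\sin u$ shows that the first two positive eigenvalues of $-\mathcal L_\theta$ are

$$1\mp(2-\theta)\varepsilon+O(\varepsilon^2).$$

Append spherical noise with $a_j=a/j$, for any sufficiently small $a>0$. By Theorem 3, the limiting gap between these eigenvalues under $K_\sigma$ is $4\varepsilon+O(\varepsilon^2)$. Under the corrected algorithm it is $2\varepsilon+O(\varepsilon^2)$, the value for $\Delta_p$. The discrepancy does not shrink with $a$.

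## 4 Application to Gaussian noise

Gaussian noise is not homogeneous, so the bandwidth depends on the noise coordinate as well. The conclusion for power laws still holds.

**Theorem 5.** *Let $\nu$ be a centered Gaussian measure whose covariance eigenvalues $a_j^2$ satisfy $a_j\asymp j^{-b}$, with $b>1/2$. For every $p$ and every sequence $\log n\ll k\ll n$, the matrices $L_n$ built from $K_\sigma$ recover $\mathcal L_0=\Delta+2\frac{\nabla p}{p}\cdot\nabla$.*

*Proof.* See Appendix D. ∎

The case $b=1$ includes every nonzero multiple of Brownian motion in $L^2[0,1]$. On such data the self-tuned kernel gives the operator of an uncorrected fixed bandwidth.

## 5 Conclusion

The kernel $K_\sigma$ does not need to be told the dimension. It does need the neighbor ball and the Gaussian to see the same one. For homogeneous noise, condition (2) makes this exact. In finite dimension it forces an asymptotic power law. For spherical noise it requires the decay (4), and every operator between $\Delta_p$ and $\mathcal L_0$ occurs as a limit.

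Our results assume that the noise is independent of the signal and occupies separate coordinates, and they give no rates. Theorem 5 concerns the heat flow in the norm $\|\cdot\|_n$ and does not exclude additional eigenvalues. We have not determined whether Gaussian noise has the same threshold as spherical noise.

## Appendix A Proof of the limiting operator

### A.1 A general criterion

In this appendix $\nu$ is arbitrary. Suppose we have Borel sets $Z_n\subset H$ and deterministic functions $\varrho_t:Z_n\to(0,\infty)$, for $t>0$, depending on $n$. Call an index $i$ *good* if $z_i\in Z_n$. Writing $\epsilon=\varrho_t(z)\varrho_t(z')$, define

$$K^t(x,x')=e^{-\|x-x'\|^2/\epsilon},\qquad W^t=K^t/\epsilon,\qquad h_t(z)=\int_{Z_n}(\pi\epsilon)^{d/2}e^{-\|z-z'\|^2/\epsilon}\,d\nu(z').$$

These are set to zero when a noise coordinate lies outside $Z_n$. Put $\Phi_n=\int h_1\,d\nu$.

**Proposition 6.** *Suppose that for some $\theta\ge0$ and some $r=r_n\to0$ the following hold.*

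* **(A1)** *We have $1\le\varrho_{t'}/\varrho_t\le t'/t$ for $t\le t'$. For each $\eta\in(0,1)$, with probability tending to one, every good $i$ satisfies*
$$\varrho_{(1-\eta)/p_i}(z_i)\le\sigma_i\le\varrho_{(1+\eta)/p_i}(z_i).$$
* **(A2)** *For each $t$, $\sup\varrho_t/\inf\varrho_t\to1$. Also $\varrho_1/r\to1$ uniformly.*
* **(A3)** *For each $t$, $\int|h_t-t^\theta h_1|\,d\nu=o(\Phi_n)$. Also $n\Phi_nr^2\to\infty$.*
* **(A4)** *The sum of $(1+\sigma_i^2)W_{ij}$ over pairs that are not both good is $o_P(n^2\Phi_n)$.*

*Then $L_n$ recovers $\mathcal L_\theta$. Moreover, if $-\mathcal L_\theta\phi=\lambda\phi$, the spectral measure of $\phi$ for $L_n$ concentrates at $\lambda$ in probability.*

### A.2 Bandwidths that do not depend on the signal

Write $X_i\simeq Y_i$ if $\sum_i|X_i-Y_i|=o_P(n^2\Phi_n)$. Put $B_i=nh_1(z_i)$.

**Lemma 7.** *For fixed $t,\delta>0$ and smooth $\chi,\phi$ on $\mathcal M$,*

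$$\sum_jK^t_{ij}\simeq t^\theta p_iB_i,\tag{8}$$

$$4\sum_jW^t_{ij}\chi_i\chi_j(\phi_j-\phi_i)\simeq t^\theta\,\frac{\operatorname{div}(\chi^2p^2\nabla\phi)(u_i)}{p_i}\,B_i,\tag{9}$$

$$\sum_jW^t_{ij}\chi_i\chi_j\|u_i-u_j\|^2\simeq\frac d2\,t^\theta\chi_i^2p_iB_i,\tag{10}$$

$$\sum_{j:\,\|u_i-u_j\|>\delta}W^t_{ij}\simeq0.\tag{11}$$

*Also, $\sum_iB_ig_i/(n^2\Phi_n)\to\int gp\,du$ in probability for continuous $g$.*

*Proof.* The expansion of Coifman and Lafon [7] states that, uniformly in $u$,

$$(\pi\epsilon)^{-d/2}\int_{\mathcal M}e^{-\|u-u'\|^2/\epsilon}\psi(u')\,du'=\psi(u)+\frac\epsilon4(\Delta\psi+\omega\psi)(u)+O(\epsilon^2\|\psi\|_{C^4}),$$

where $\omega$ depends only on $\mathcal M$. Condition on $x_i$. For fixed $z'$, apply the expansion with $\epsilon=\varrho_t(z_i)\varrho_t(z')\asymp r^2$ and

$$\psi=p,\qquad\psi=\chi p\,(\phi-\phi_i),\qquad\psi=\chi p\,\|\cdot-u_i\|^2 .$$

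Integrating over $z'$ and using (A3) shows that the conditional means satisfy (8)–(10). The diagonal terms contribute at most $n=o(n^2\Phi_n)$ in total.

Since $(K^t)^2\le K^t$, each of the three sums has conditional variance at most $Cnr^{-2}h_t(z_i)$. By Jensen's inequality, the expected sum of the absolute fluctuations is at most $Cn\sqrt{n\Phi_n}/r=o(n^2\Phi_n)$.

The total of the sums in (11) has mean at most $Cn^2\Phi_nr^{-d-2}e^{-c\delta^2/r^2}$. Finally, $h_1\le1$ for large $n$, so the average in the last assertion has variance $O(1/(n\Phi_n))$. ∎

### A.3 Comparison with the self-tuned kernel

*Proof of Proposition 6.* Fix $0<\eta<1/4$. Choose finitely many smooth $\chi_\alpha\ge0$ with $\sum\chi_\alpha^2=1$, numbers $t_\alpha$, and $\delta>0$, such that

$$1-2\eta\le t_\alpha p\le1-\eta$$

on the $\delta$-neighborhood $U_\alpha$ of the support of $\chi_\alpha$. Put $t'_\alpha=(1+6\eta)t_\alpha$ and $A=(1+6\eta)^2$. Then $t'_\alpha p\ge1+\eta$ on $U_\alpha$.

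Work on the event in (A1). For large $n$ and good $i,j$ with $u_i,u_j\in U_\alpha$, conditions (A1) and (A2) give

$$A^{-1}W^{t_\alpha}_{ij}\le W_{ij}\le AW^{t'_\alpha}_{ij},\qquad A^{-1}K^{t_\alpha}_{ij}\le\sigma_i^2W_{ij}\le AK^{t'_\alpha}_{ij}.\tag{12}$$

All good pairs satisfy $(1+\sigma_i^2)W_{ij}\le CW^{t^*}_{ij}$, with $t^*=2/\min p$. So (11) and (A4) allow us to discard distant pairs and pairs that are not both good. Combining (8) with (12), and then letting $\eta\to0$, gives

$$M_i\simeq p_i^{1-\theta}B_i,\qquad\frac{\sum_iM_i}{n^2\Phi_n}\to\int p^{2-\theta}du.\tag{13}$$

Now define

$$\tilde\chi_\alpha=\chi_\alpha\Big(\frac{1-2\eta}{t_\alpha p}\Big)^{\theta/2}\le\chi_\alpha,\qquad W^-_{ij}=A^{-1}\sum_\alpha\tilde\chi_\alpha(u_i)\tilde\chi_\alpha(u_j)W^{t_\alpha}_{ij}.$$

By (12) and Cauchy–Schwarz, $0\le W^-\le W$ entrywise. Since

$$\sum_\alpha t_\alpha^\theta\tilde\chi_\alpha^2=(1-2\eta)^\theta p^{-\theta},$$

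equations (9) and (13) give

$$4\sum_jW^-_{ij}(\phi_j-\phi_i)\simeq A^{-1}(1-2\eta)^\theta M_i\,\mathcal L_\theta\phi(u_i).\tag{14}$$

By (10) and (12), both $\sum W_{ij}\|u_i-u_j\|^2$ and $\sum W^-_{ij}\|u_i-u_j\|^2$ equal

$$\big(d/2+O(\eta)+o_P(1)\big)\sum_iM_i.\tag{15}$$

Let $-\mathcal L_\theta\phi=\lambda\phi$, and put $e=(1+\lambda)(I+L_n)^{-1}\phi-\phi$. The matrix $(I+L_n)^{-1}$ is stochastic, so $\|e\|_\infty\le(2+\lambda)\|\phi\|_\infty$. We have $(I+L_n)e=-\mathcal L_\theta\phi-L_n\phi$. Multiplying by $M_ie_i$ and summing,

$$\begin{aligned}\sum_iM_ie_i^2+2\sum_{i,j}W_{ij}(e_i-e_j)^2={}&\sum_ie_i\Big(4\sum_jW^-_{ij}(\phi_j-\phi_i)-M_i\mathcal L_\theta\phi(u_i)\Big)\\&-2\sum_{i,j}(W-W^-)_{ij}(e_i-e_j)(\phi_i-\phi_j).\end{aligned}$$

By (14), the first term on the right is at most $(C\eta+o_P(1))\sum M_i$. The second is at most

$$2\sum_{i,j}W_{ij}(e_i-e_j)^2+\frac12\sum_{i,j}(W-W^-)_{ij}(\phi_i-\phi_j)^2 .$$

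Since $\phi$ is Lipschitz, (15) bounds the last sum by $(C\eta+o_P(1))\sum M_i$. The constant $C$ does not depend on $\eta$. Hence $\|e\|_n\to0$ in probability.

It follows that the spectral measure of $\phi$ concentrates at $\lambda$, and so $\|e^{-TL_n}\phi-e^{-T\lambda}\phi\|_n\to0$. Finite sums of eigenfunctions are dense in $C(\mathcal M)$, and both semigroups contract the supremum norm. Therefore $L_n$ recovers $\mathcal L_\theta$. ∎

### A.4 Application to homogeneous noise

For $z$ in the support of any noise law, put

$$V_z(\varrho)=c_d\int(\varrho^2-\|z-z'\|^2)_+^{d/2}\,d\nu(z').$$

Slicing a ball along $z'$ gives $\mu(B(x,\varrho))=(1+o(1))\,p(u)V_z(\varrho)$ as $\varrho\to0$, uniformly in $x=(u,z)$.

Take $\varrho_t(z)=V_z^{-1}(t\kappa)$. The first part of (A1) holds because $V_z(\varrho)/\varrho^d$ is nondecreasing. Suppose $\varrho_1\to0$ uniformly on $Z_n$. Given a good $x_i$, the number of other points within distance $\varrho_{(1\pm\eta)/p_i}(z_i)$ is then binomial with mean $(1\pm\eta+o(1))k$. By Chernoff's inequality, the second part of (A1) fails with probability at most $2ne^{-c\eta^2k}\to0$.

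For homogeneous noise, let $Z_n$ be the support of $\nu$. Then $\varrho_t$ is constant, (A2) and (A4) are trivial, and $h_t=\Phi(t\kappa)$. The hypotheses of Theorem 1(a) give (A3), which proves that statement.

For the algorithm of Section 3.1, take $\varrho_t=\hat V^{-1}(t\kappa)$ instead. The sum $\sum_{j\ne i}e^{-\|x_i-x_j\|^2/\varrho_t^2}$ has terms in $[0,1]$ and conditional mean $(1+o(1))tp_ik$. So Chernoff's inequality again gives (A1). Now $h_t=t\kappa$ exactly. Also $r=\varrho_1\ge c\kappa^{1/d}$, so $n\Phi_nr^4/\log n\to\infty$. Proposition 6 applies with $\theta=1$, which proves the first assertion of Proposition 4.

## Appendix B Proof of necessity

Let $\nu$ be homogeneous, and let $k_n$ be admissible with $k_{n+1}/k_n\to1$. Suppose $L_n$ recovers $\Delta_p$ for every $p$. We prove (2). Conditions (A1) and (A2) hold by Section A.4, so all $\sigma_i\asymp r_n$ with probability tending to one. Random limits below are in probability.

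### B.1 The stationary distribution

For continuous $g$,

$$\langle g,1\rangle_n=\langle e^{-TL_n}g,1\rangle_n=\langle e^{T\Delta_p}g,1\rangle_n+o_P(1).$$

As $T\to\infty$, $e^{T\Delta_p}g$ tends uniformly to $\int gp$. Hence $\langle g,1\rangle_n\to\int gp$.

Let $\Pi_{ij}=\sigma_i^2W_{ij}/\sum_lM_l$. This is a probability distribution on pairs, and $\Pi_{ij}\le C\Pi_{ji}$. With $f=e^{-TL_n}g$,

$$\sum_{i,j}\Pi_{ij}(g_i-g_j)^2\le C\|g-f\|_n^2+Cr_n^2\langle f,L_nf\rangle_n\le C\|g-f\|_n^2+\frac{Cr_n^2}{T}\|g\|_\infty^2 .$$

Let $n\to\infty$ and then $T\to0$. The left side tends to zero. Taking $g$ to be the coordinate functions, we see that the law of $(u_i,u_j)$ under $\Pi$ converges weakly to that of $(u,u)$ with $u\sim p$.

Suppose $p$ equals a constant $p_U$ on a small geodesic ball $U$. By (A1), $\sigma_i/\sigma_j\to1$ uniformly on $U$. Writing $K_{ij}=\sigma_i\sigma_jW_{ij}$, we obtain

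$$\sum_{u_i,u_j\in U}K_{ij}\Big/\sum_lM_l\to p_U|U|.\tag{16}$$

### B.2 Comparing two densities

For fixed $t$ we have $n\Phi(t\kappa)\ge tk/e\to\infty$. Given $x_i$, the sum of $K^t_{ij}$ over $j\ne i$ with $u_j\in U$ has mean and variance $O(n\Phi(t\kappa))$. For $u_i\in U$ its mean is asymptotic to $np_U\Phi(t\kappa)$. Summing over $i$ as in Lemma 7 gives

$$\sum_{u_i,u_j\in U}K^t_{ij}=(1+o_P(1))\,n^2p_U^2|U|\,\Phi(t\kappa).\tag{17}$$

By (A1), $K^{(1-\eta)/p_U}\le K\le K^{(1+\eta)/p_U}$ on such pairs.

Fix $t>0$ and $\eta\in(0,1)$. Choose $p$ to be constant on each of two disjoint balls $U,U'$, with

$$\frac{p_{U'}}{p_U}=t\,\frac{1+\eta}{1-\eta}.$$

Put $s_n=(1+\eta)\kappa/p_{U'}$, so that $ts_n=(1-\eta)\kappa/p_U$. Use the lower bound for $K$ on $U$ and the upper bound on $U'$. Then (16) and (17) give

$$\limsup_n\frac{\Phi(ts_n)}{\Phi(s_n)}\le t\,\frac{1+\eta}{1-\eta}.$$

Let $t_0<t$. Since $s_n\to0$ and $s_{n+1}/s_n\to1$, every small $s$ lies in an interval $[s_n,s_nt/t_0]$. For such $s$,

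$$\Phi(t_0s)/\Phi(s)\le\Phi(ts_n)/\Phi(s_n).$$

Letting $\eta\to0$ and $t\downarrow t_0$ gives $\limsup_{s\to0}\Phi(t_0s)/\Phi(s)\le t_0$ for every $t_0>0$. The same bound for $1/t_0$ gives the matching lower limit. This proves (2). ∎

## Appendix C Proof of eigenvalue convergence

We prove Theorem 3(b) and the second assertion of Proposition 4. In both cases

$$\hat V(\varrho_t)/\Phi_n\to t^\theta\ \text{ with }\theta\in[0,1],\qquad n\Phi_nr^4/\log n\to\infty .$$

Constants depend only on $\mathcal M$ and $p$. Random inequalities hold with probability tending to one.

### C.1 A lower bound on the energy

Let $s=\varrho_t$ with $t=1/(2\max p)$. By (A1), $s\le\sigma_i\le Cs$. Chernoff's inequality for the row sums of $K^t$ and $K^{t^*}$ gives $M_i\asymp n\Phi_n$ for all $i$.

The heat kernel of $\mathcal M$ satisfies $\mathcal H_\epsilon(u,u')\le C\epsilon^{-d/2}e^{-\|u-u'\|^2/(5\epsilon)}$ for $\epsilon\le1$ [14]. Define

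$$P(x,x')=\mathcal H_{s^2/5}(u,u')\,\frac{e^{-\|z-z'\|^2/s^2}}{\int e^{-y^2/s^2}dF(y)}.$$

This is a positive semidefinite Markov kernel for $du\otimes\nu$, and

$$P\le C/\Phi_n,\qquad W_{ij}\ge c\,s^{-2}\Phi_nP_{ij}.\tag{18}$$

The noise factor of $P$ is a tensor product over the spheres. By the Funk–Hecke formula, the $j$th factor has eigenvalues $I_{l+1/2}(\beta)/I_{1/2}(\beta)$, where $\beta=2a_j^2/s^2$ and $I$ is the modified Bessel function. These decrease in $l$. For $l=1$ the value is $\coth\beta-1/\beta$, which increases in $\beta$. So the second eigenvalue of the noise factor is $1-(1+o(1))s^2/(2a_1^2)$.

Let $E$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $5/a_1^2$. Remove from $P$ its part on $E$, and call the result $P^\perp$. This kernel is positive semidefinite, and its operator norm lies in $[1/2,\,1-s^2/(3a_1^2)]$ for large $n$.

Write $P^\perp(x,x')=\langle\psi(x),\psi(x')\rangle$ with a feature map $\psi$, and put $X_i=\psi(x_i)\otimes\psi(x_i)/p_i$. Then $S=\mathbb EX_i$ has the same norm as $P^\perp$. With $R=C/\Phi_n$,

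$$\|X_i\|\le R,\qquad\operatorname{tr}S\le R,\qquad\mathbb EX_i^2\preceq RS .$$

We use the following Bernstein inequality [20, Theorem 7.7.1]. Let $Y_i$ be independent, centered and self-adjoint, with $Y_i\preceq RI$ and $\sum\mathbb EY_i^2\preceq\Xi$. Then, for $y\ge\|\Xi\|^{1/2}+R/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum Y_i\Big)>y\Big)\le\frac{4\operatorname{tr}\Xi}{\|\Xi\|}\exp\Big(-\frac{y^2/2}{\|\Xi\|+Ry/3}\Big).$$

It extends to our trace-class operators by finite-rank approximation.

Take $Y_i=X_i-S$, $\Xi=nRS$ and $y=n\varepsilon$, where $\varepsilon=4\sqrt{R\log n/n}=o(s^2)$. We find that the matrix $P^\perp_{ij}/(n\sqrt{p_ip_j})$ has norm at most $1-s^2/(3a_1^2)+\varepsilon$. The scalar Bernstein inequality gives $\frac1n\sum_jP_{ij}/p_j\ge1-\varepsilon$ for every $i$.

Suppose that

$$\sum_if_ie_i/p_i=0\quad\text{for all }e\in E.\tag{19}$$

Expanding the square then gives

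$$\frac1{2n^2}\sum_{i,j}\frac{P_{ij}}{p_ip_j}(f_i-f_j)^2\ge\Big(\frac{s^2}{3a_1^2}-2\varepsilon\Big)\frac1n\sum_i\frac{f_i^2}{p_i}.$$

By (18), there is $c_0>0$ such that (19) implies

$$\langle f,L_nf\rangle_n\ge c_0a_1^{-2}\|f\|_n^2.\tag{20}$$

### C.2 Counting eigenvalues

Let $0<\Lambda<c_0/a_1^2$ lie outside the spectrum of $-\mathcal L_\theta$. Let $\mathsf Q_n$ and $\mathsf Q$ be the spectral projections of $L_n$ and $-\mathcal L_\theta$ onto $[0,\Lambda]$. Proposition 6 and density give

$$\|\mathsf Q_ng-\mathsf Qg\|_n\to0\quad\text{for every continuous }g.\tag{21}$$

Together with (13), this shows that $\operatorname{rank}\mathsf Q_n\ge\operatorname{rank}\mathsf Q$.

On the event that this inequality is strict, choose a unit vector $v$ in the range of $\mathsf Q_n$ that is orthogonal to the range of $\mathsf Q$. By (21), $\langle v,g\rangle_n=o_P(1)$ for every continuous $g$.

The numbers $M_i/(n\Phi_n)-p_i^{1-\theta}$ are bounded, so by (13) they tend to zero in mean square. It follows that $\frac1n\sum v_ie_i/p_i=o_P(1)$ for each $e\in E$. The empirical Gram matrix of $E$ converges to an invertible matrix. We can therefore subtract from $v$ an element of $E$ with $o_P(1)$ coefficients so that (19) holds. By (15), this correction has energy $o_P(1)$.

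Now (20) gives $c_0/a_1^2\le\Lambda+o_P(1)$. So the event of strict inequality has probability tending to zero, and the ranks agree for every such $\Lambda$. This gives convergence of the eigenvalues. Applying (21) with $\Lambda$ on either side of $\lambda_l$ gives convergence of the eigenspaces. ∎

## Appendix D Proof for Gaussian noise

We verify (A1)–(A4) with $\theta=0$ and $\varrho_t(z)=V_z^{-1}(t\kappa)$. Put

$$\ell(z,\varrho)=-\log V_z(\varrho),\qquad J=\log(1/\kappa),\qquad\beta=\frac1{b-1/2},\qquad\zeta=1-\frac1{4b}.$$

We use the following standard facts [4, 15], in which $|\cdot|$ is the Cameron–Martin norm.

* As $\varrho\to0$, $-\log\nu(B(0,\varrho))\asymp\varrho^{-\beta}$. No ball has more mass than the centered ball of the same radius.
* Shifting a symmetric set by $h$ multiplies its mass by at least $e^{-|h|^2/2}$.
* The measure $\nu$ is log-concave. Hence $\ell(z,\cdot)$ is convex.
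* A function that is 1-Lipschitz for $|\cdot|$ differs from its median by more than $w$ with probability at most $e^{-w^2/2}$.

Concentration for randomly centered small balls is studied in [9], and the first step below is of that kind.

### D.1 Concentration of the bandwidth

For small $\varrho$, the first fact gives $\ell(z,\varrho)\ge c\varrho^{-\beta}$ for all $z$. Let $h$ consist of the first $\lceil C\varrho^{-\beta}\rceil$ coordinates of $z$. By Markov's inequality, with probability at least $3/4$ we have $\|z-h\|\le\varrho/2$ and $|h|^2\le C'\varrho^{-\beta}$. In that case

$$V_z(\varrho)\ge e^{-|h|^2/2}V_0(\varrho/2).$$

So every median of $\ell(\cdot,\varrho)$ is of order $\varrho^{-\beta}$.

Let $r$ be a median of $\varrho_1$. Then $r\to0$, and $J$ is a median of $\ell(\cdot,r)$. Thus $J\asymp r^{-\beta}$. Fix a constant $A>1$ so large that the medians of $\ell(\cdot,Ar)$ are at most $J/4$.

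Let $\Psi$ be the standard normal distribution function. The ratio $V_z(\varrho)/(c_d\varrho^d)$ is the convolution of $\nu$ with a function taking values in $[0,1]$. By the Neyman–Pearson lemma for Gaussian shifts, its image under $\Psi^{-1}$ is 1-Lipschitz for $|\cdot|$.

Apply concentration with $w^2=2J^\zeta$ at the radii $r$ and $Ar$, and use $-\log\Psi(-y)\sim y^2/2$. We obtain sets $Z_n$ with $\nu(Z_n^c)\le2e^{-J^\zeta}$ on which, uniformly,

$$\ell(z,r)=(1+o(1))J,\qquad\ell(z,Ar)\le J/2 .$$

By convexity, $\ell(z,\cdot)$ has slope at most $-J/(4Ar)$ wherever it exceeds $3J/4$. Since $\ell(z,\varrho_t(z))=J-\log t$, we conclude that, uniformly on $Z_n$,

$$\varrho_1/r\to1,\qquad\varrho_t/\varrho_1=1+O_t(1/J).\tag{22}$$

This gives (A2). Section A.4 then gives (A1).

### D.2 The mass of the kernel

A Gaussian integral gives

$$\iint e^{-2\|z-z'\|^2/r^2}d\nu\,d\nu=\prod_j(1+8a_j^2/r^2)^{-1/2}\ge\exp(-Cr^{-1/b}).$$

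Here $r^{-1/b}\asymp J^{1-1/(2b)}=o(J^\zeta)$. Removing $Z_n^c$ costs at most $4e^{-J^\zeta}$, so $\Phi_n\ge e^{-o(J^\zeta)}$. In particular $n\Phi_nr^2\ge e^{J-o(J)}\to\infty$.

Pairs with $\|z-z'\|^2>r^2J^\zeta$ contribute at most $e^{-J^\zeta/2}=o(\Phi_n)$ to $\int h_t\,d\nu$. For the remaining pairs, (22) shows that passing from $\varrho_1$ to $\varrho_t$ changes the exponent by $O(J^{\zeta-1})$, and multiplies the prefactor by $1+o(1)$. Hence $\int|h_t-h_1|\,d\nu=o(\Phi_n)$. This proves (A3) with $\theta=0$.

Finally, for a small constant $c$, every ball of radius $cr$ has $\mu$-mass at most $\kappa/2$. By Chernoff's inequality, all $\sigma_i\ge cr$ with probability tending to one, and then $W_{ij}\le Cr^{-2}$.

Neighbor distances satisfy $|\sigma_i-\sigma_j|\le\|x_i-x_j\|$. With $y^2=\sigma_i/\sigma_j$, this gives

$$\sigma_i^2W_{ij}\le y^2e^{-(y-1/y)^2}\le C .$$

The expected number of pairs that are not both good is at most $4n^2e^{-J^\zeta}=o(n^2\Phi_nr^2)$. This proves (A4), and Theorem 5 follows from Proposition 6. ∎
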